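# Sampling Online Social Networks Faster Than They Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A third party usually sees an online social network through an interface that returns the neighbors of one user per request. Random walks can sample such a network, but they must first pay for its mixing time. Rewiring the network on the fly has been proposed as a remedy, yet it has remained unclear how many queries this, or any other strategy, can save.

We settle this question, up to logarithmic factors, for networks with $m$ edges in which small sets expand and every large cut has at least $k$ edges. Their mixing time can be $(m/k)^2$. We develop Soup-Sampler, which returns $N$ essentially independent stationary samples with $\tilde O(m/k^{2/3}+\sqrt{mN})$ queries and no burn-in. We also prove a lower bound against all adaptive algorithms. Together these show that one sample costs $\tilde\Theta(\min\{m/k^{2/3},(m/k)^2\})$ queries, and that estimating the size of the network costs $\tilde\Theta(m/k^{2/3}+\sqrt m)$.

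## I. Introduction

### A. Aggregate Estimation Through a Restrictive Interface

An analyst who wants to count the users of a social network, or average an attribute over them, typically starts with one known account and a limited number of requests. Each request reveals one profile and its list of friends. Estimation therefore rests on drawing random users from a graph that can only be explored locally.

### B. Existing Solutions and Their Problems

The standard solution runs a random walk until it is close to stationary. On a graph of conductance $\Phi$ this takes $O(\Phi^{-2}\log m)$ steps [17], and measured mixing times of social networks are long [18].

Zhou, Zhang, Gong and Das [1] identified the scarcity of *cross-cutting edges* as the source of the cost. They proposed to walk on a virtual overlay built during the crawl. Their MTO-Sampler removes an edge whose endpoints have many common neighbors, and moves edges at nodes of degree three. They demonstrated savings in experiments, but gave no general bound on the number of queries saved.

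Later guarantees are still governed by mixing. A uniform node can be sampled with $\tilde O(t_{\rm mix}d_{\rm avg})$ queries [2], and this is optimal in the worst case [3]. The number of edges can be estimated in $O(t_{\rm rel}^{3/4}\sqrt m)$ steps, which is optimal for estimators that observe walks from one seed [4]. If only $k\le\sqrt m$ edges cross a bottleneck, all these bounds can be as large as a complete crawl. The same can be true of the fastest mixing Markov chain [6], which needs the whole topology to compute.

### C. Outline of Technical Results

We show that the mixing time need not be paid. Imagine a *soup* of many short walks, each started at an independent stationary node. Their starting points are the samples we want, although we cannot generate even one of them directly. By reversibility, however, we can generate the walks of the soup that pass through any node we already know. If the soup is connected, repeating this step uncovers every walk, and hence every starting point.

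Our contributions are as follows.

- **Upper bound.** If small sets expand and large cuts have at least $k$ edges, a soup covering about a $k^{-2/3}$ fraction of the edges is connected. It can be uncovered at a cost nearly proportional to its length (Theorem 3). A polynomial saving in $k$ persists whenever small sets have isoperimetric dimension above two.
- **Lower bound.** No algorithm improves the exponent $2/3$ (Theorem 1 and Corollary 1).
- **Rewiring.** For every $T\le\min\{k^{2/3},\sqrt m\}$, an overlay with mixing time $O(T)$ can be built with $\tilde O(m/T)$ queries (Corollary 2). A stronger form of the edge removal in [1] gives bounds that do not depend on the degrees (Theorem 4).
- **Certified estimates.** If the number of users is published, the sampler needs no convergence monitor, and its estimates are correct on every connected graph (Corollary 3).

## II. Preliminaries

### A. Model and Performance Measures

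The network is a connected simple graph $G=(V,E)$ with $n$ nodes and $m$ edges. Node $v$ has degree $d_v$. We write $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\pi(v)=d_v/2m$.

An algorithm starts from a seed. It may query or output only nodes it has seen, and a query returns the node's neighbors. As in [1], the cost is the number of distinct queries. Bias is measured in total variation.

The algorithm knows a bound $U\ge m$ with $\log U=O(\log m)$, and we put $\Lambda=\ln U$. Tildes hide powers of $\Lambda$. "With high probability" (w.h.p.) means with probability at least $1-U^{-5}$. The exponent 5 can be replaced by any constant by enlarging the constant $C$ below.

### B. Cross-Cutting Edges

Fix $\beta\in(1/2,1]$. Implied constants, including those in $\lesssim$ and $\gtrsim$, may depend on $\beta$.

**Definition 1.** Let $1/U\le\phi\le1$ and $k\ge1$. The graph is *$(\phi,k)$-connected with exponent $\beta$* if every $S$ with $\mathrm{vol}(S)\le m$ has at least
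$$\min\{\phi\,\mathrm{vol}(S)^\beta,\;k\}$$
edges leaving it.

Thus small sets must expand, while large sets need only $k$ cross-cutting edges. The main case is $\beta=1$ with constant $\phi$. Isoperimetric dimension $D$ corresponds to $\beta=1-1/D$.

> **Running Example.** Take a chain of about $m/k$ equal layers, with a sparse random bipartite graph of about $k$ edges between consecutive layers. This graph is $(\Omega(1),k)$-connected with exponent 1 (see the Appendix). It has no triangles and its degrees exceed three, so the rules of [1] leave it unchanged. The layer number changes by at most one per step and has variance of order $(m/k)^2$. Hence every reversible chain on its edges with stationary law $\pi$ has relaxation time $\Omega((m/k)^2)$.

### C. Random Walks on Overlays

An *overlay* has symmetric weights $c_{uv}\ge0$ and masses $\mu(v)\ge1$. Its continuous-time walk jumps from $u$ to $v$ at rate $c_{uv}/\mu(u)$ and is reversible with respect to $\mu$. Put
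$$c_v=\sum_u c_{uv},\qquad c_V=\sum_v c_v,\qquad M=\mu(V),\qquad \mathcal E(f)=\sum_{\{u,v\}}c_{uv}(f(u)-f(v))^2 .$$
We assume that $M$ and all rates are at most $2U$. The *plain overlay* has $c_{uv}=1$ on edges and $\mu(v)=d_v$. It gives simple random walk, and $M=c_V=2m$.

We use Definition 1 only through the following property.

**Property (P).** Let $X,Y,Z$ partition $V$, and let $0<\kappa\le\min\{\phi\mu(X)^\beta,\phi\mu(Y)^\beta,k\}$. If $f\ge1$ on $X$ and $f\le0$ on $Y$, then
$$\mathcal E(f)\ge\frac{\kappa^2}{4(\kappa+\mu(Z))}.$$

**Lemma 1.** The plain overlay of a $(\phi,k)$-connected graph satisfies (P).

*Proof.* By Menger's theorem, there are $r\ge\kappa$ edge-disjoint paths from $X$ to $Y$ with interiors in $Z$. Their total length is at most $r+\mathrm{vol}(Z)$. A path of length $l$ contributes at least $1/l$ to $\mathcal E(f)$. By Cauchy–Schwarz, $\mathcal E(f)\ge r^2/(r+\mathrm{vol}(Z))$, which is increasing in $r$. ∎

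## III. Main Ideas of Sampling Without Mixing

### A. Technical Challenges: Negative Results

An adaptive crawler has more information than a random walk. It can detect when two branches of its search meet, and use this to avoid going backward. The next theorem limits what such strategies can achieve.

**Theorem 1 [Lower Bound].** There is a constant $\phi_0>0$ for which the following holds for all large $m$ and all $1\le k\le m$. Consider the $(\phi_0,k)$-connected graphs with exponent 1, $\Theta(m)$ edges and degrees $O(\log m)$. In the worst case over these graphs:

1. Sampling within distance $1/3$ of $\pi$, or of the uniform law, takes $\tilde\Omega(\min\{m/k^{2/3},(m/k)^2\})$ expected queries.
2. Estimating the number of edges within a factor $3/2$ with probability $0.9$ takes $\tilde\Omega(m/k^{2/3}+\sqrt m)$ expected queries.

The proof is in the Appendix. The rest of this section prepares the matching algorithm.

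### B. A Soup of Short Walks

Fix an overlay satisfying (P). Choose a scale $K$ with
$$1\le K\le\min\{M,K_{\max}\},\qquad K_{\max}=(k/\phi)^{4\beta/(4\beta-1)}, \tag{1}$$
and set
$$T=\frac{K^{1/(2\beta)}}{\phi^2},\qquad \lambda=\frac{C\Lambda}{K},\qquad L=C\Lambda T,$$
where $C$ is a large constant. Condition (1) gives
$$1\le\phi^2T\le K\le\min\{M,k\sqrt T\}. \tag{2}$$

**Definition 2.** The *soup* consists of $\mathrm{Poisson}(\lambda\mu(v))$ walks of duration $L$ from each node $v$, all independent.

This is a fixed-length version of Bowen's finitary random interlacements [8].

> **Running Example.** Ignoring logarithms, we start one walk of length $T$ per $K=T^2$ edges. This is the birthday threshold at which nearby walks meet. Each walk spans about $\sqrt T$ layers, so about $k\sqrt T/T^2$ walks cross a given layer. This number must be at least one, which allows $T$ up to $k^{2/3}$.

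Let $\zeta$ be an independent exponential time with mean $T$. Let $h_B(x)$ be the probability that the walk from $x$ visits $B$ before $\zeta$. The first lemma says that if two large sets together attract almost every walk, then many walks can reach both.

**Lemma 2 [Overlap].** Let $b\ge1$. If $\mu(B),\mu(B')\ge b$ and $h_B+h_{B'}\ge0.9$ everywhere, then
$$W:=\sum_x\mu(x)h_B(x)h_{B'}(x)\gtrsim\min\{\phi^2Tb^{2\beta-1},\;k\sqrt T,\;M\}.$$
Taking $B'=V$ gives the same bound for $\sum_x\mu(x)h_B(x)$ whenever $\mu(B)\ge b$.

*Proof.* If both functions exceed $0.4$ on a set of mass $M/3$, then $W\gtrsim M$. Otherwise, by symmetry, we may assume that $h=h_B$ is at most $0.4$ on a set of mass at least $M/3$.

Outside $B$ we have $\sum_u c_{uv}(h(u)-h(v))=\mu(v)h(v)/T$. The function $g=(0.8-h)_+$ vanishes on $B$. Wherever $g>0$ we have $h_{B'}\ge0.1$, and so $g\le8h_{B'}$. Summation by parts gives
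$$\mathcal E(g)\le-\sum_{\{u,v\}}c_{uv}(g(u)-g(v))(h(u)-h(v))=\frac1T\sum_v\mu(v)g(v)h(v)\le\frac{8W}{T}. \tag{3}$$
Also $\mu\{0.4<h<0.8\}\le25W$.

Choose levels $0.8=t_0>t_1>\dots>0.6$ whose gaps $\delta_i=t_i-t_{i+1}$ are a fixed constant times $2^{-i(\beta-1/2)}$. This is possible because $\beta>1/2$. Put $X_i=\{h\ge t_i\}$ and $b_i=2^ib$. Let $i$ be the first index for which $\phi b_i^\beta>k$ or $\mu(X_{i+1})<b_{i+1}$. Since $B\subseteq X_0$, we have $b_i\le\mu(X_i)\le M$.

Suppose $\phi b_i^\beta\le k$, so that $\mu(X_{i+1})<2b_i$. Apply (P) to $f=(0.8-g-t_{i+1})/\delta_i$, with $X=X_i$, $Y=V\setminus X_{i+1}$ and $\kappa=\phi b_i^\beta/3$. This is allowed because $\mu(Y)\ge M/3\ge b_i/3$. Both $\kappa$ and $\mu(Z)$ are at most $b_i$, so
$$\mathcal E(g)\gtrsim\delta_i^2\phi^2b_i^{2\beta-1}\gtrsim\phi^2b^{2\beta-1}.$$
Now (3) gives the claim.

Suppose instead that $\phi b_i^\beta>k$. Apply (P) to $f=5(0.4-g)$, with $X=\{h\ge0.6\}$, $Y=\{h\le0.4\}$ and $\kappa=k/3$. Together with (3), this gives $W/T\gtrsim k^2/(k+W)$. Since $T\ge1$, it follows that $W\gtrsim k\sqrt T$. ∎

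The second lemma says that a single walk covers a large set.

**Lemma 3 [Range].** There is a constant $c_1\in(0,1]$ such that the following holds for $b=\max\{1,c_1\phi^2T\}$. From every starting node, the walk visits a set of mass at least $b$ before $\zeta$ with probability at least $0.95$.

*Proof.* Let $R(v)$ be the expected time that the walk from $v$ spends at $v$ before $\zeta$. Stationarity gives
$$\mu(v)T=R(v)\sum_x\mu(x)h_{\{v\}}(x).$$
By Lemma 2 with $b=1$ and by (2), the sum is $\gtrsim\phi^2T$. Hence $R(v)\lesssim\mu(v)/\phi^2$.

Let $\sigma$ be the first time at which the visited set has mass at least $b$. The nodes visited strictly before $\sigma$ have total mass below $b$. Applying the Markov property at their first visits gives
$$T\,\Pr[\zeta<\sigma]=\mathbb E\min\{\sigma,\zeta\}\lesssim b/\phi^2 .$$
If $b>1$, the claim follows for small $c_1$. If $b=1$, then $\sigma=0$. ∎

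We fix this $b$ from now on and call a set *large* if its mass is at least $b$. By (2), the bound of Lemma 2 for large sets is $\gtrsim K$.

### C. The Soup Is Connected

**Theorem 2 [Connectivity].** Let $B_0$ be a fixed large set. W.h.p., $B_0$ and the node sets of all walks in the soup form a family whose intersection graph is connected.

*Proof.* Split the soup into a *base* of intensity $\lambda/2$ and $r=\lceil C'\Lambda\rceil$ *batches* of intensity $\lambda/2r$, all independent. Here $C'$ is a large constant and $C\gg C'$. Let $F$ be the set of nodes visited by the base.

For a fixed large set $B$, the number of base walks that meet $B$ is Poisson with mean at least
$$\frac\lambda2\Big(\sum_x\mu(x)h_B(x)-Me^{-L/T}\Big)\gtrsim C\Lambda .$$
So $F$ misses $B$ with probability $U^{-\Omega(C)}$.

By Lemma 3, a walk fails to cover a large set within time $T$ with probability at most $0.05/(1-1/e)<0.1$. Over time $L$ it therefore fails with probability $U^{-\Omega(C)}$. It follows that w.h.p. every walk of the soup covers a large set, and that $B_0$ and every batch walk meet $F$.

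Next consider a fresh walk from a node $x$. Given $F$, it has some conditional probability of covering a large set before $\zeta$ while missing $F$. The expectation of this probability is $U^{-\Omega(C)}$. By Markov's inequality, a union bound over $x$, and Lemma 3, w.h.p.
$$h_F\ge0.9\quad\text{everywhere}. \tag{4}$$

It remains to connect the base walks to one another. Condition on a base that satisfies (4) and whose walks all cover large sets. Add the batches one at a time, and group the base walks into connected classes.

Suppose there are $j\ge2$ classes. Let $B$ be the node set of one class and $B'$ that of all the others. Both are large, and $h_B+h_{B'}\ge h_F\ge0.9$. Seen from its midpoint, a soup walk consists of two independent walks of duration $L/2$, and the midpoint has the same intensity as the starting point. So the number of walks in the next batch that meet both $B$ and $B'$ is Poisson with mean at least
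$$\frac{\lambda}{2r}\Big(\sum_x\mu(x)h_B(x)h_{B'}(x)-2Me^{-L/2T}\Big)\ge1,$$
by Lemma 2.

Each class thus merges with another with probability at least $1/2$, and the expected number of classes afterward is at most $3j/4$. The expectation of the number of classes minus one therefore shrinks by a factor $3/4$ per batch. It starts below $n$, so one class remains w.h.p. ∎

## IV. Algorithm Soup-Sampler

### A. Algorithm Implementation

The algorithm generates the soup lazily. When it processes a node, it creates the walks that visit this node and no node processed earlier.

**Algorithm 1: Explore($K$)**

1. Query nodes in breadth-first order from the seed until they form a large set $B_0$. Put $B_0$ in a queue and set $A=\emptyset$.
2. While the queue is nonempty, remove a node $v$ and do the following.
   - Create $\mathrm{Poisson}(\lambda\mu(v))$ candidates. Each has only a *forward part*, a walk of duration $L$ from $v$.
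   - Create $\mathrm{Poisson}(\lambda Lc_v)$ further candidates. For each, choose $t\in[0,L]$ uniformly and a node $u$ with probability $c_{uv}/c_v$. Its *backward part* is a walk of duration $t$ from $u$. Its forward part is a walk of duration $L-t$ from $v$.
   - Simulate each candidate in rounds, revealing one more node of each unfinished part per round. Discard it as soon as the backward part visits $A\cup\{v\}$ or the forward part visits $A$.
   - Accept each survivor as the walk consisting of its reversed backward part followed by its forward part. Enqueue those of its nodes that have never been enqueued. Add $v$ to $A$.
3. Return the starting points of the accepted walks in random order.

The alternation between the two parts keeps the discarded candidates cheap.

**Lemma 4.** On any overlay, Explore can be coupled with the soup so that it accepts exactly the walks connected to $B_0$. It simulates $\tilde O(c_VT/K)+O(1)$ jumps in expectation.

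*Proof.* Let $\nu=\sum_x\mu(x)\Pr_x$ be the measure on walks of duration $L$. By reversibility, the $\nu$-measure of walks with a marked jump from $u$ to $v$ at time $t$ is $c_{uv}\,dt$ times the law of independent backward and forward parts.

The candidates at $v$ therefore form a Poisson process of pairs, each consisting of a walk and a marked visit to $v$. A pair is accepted exactly when the walk avoids $A$ and the marked visit is its first visit to $v$. So the accepted walks have intensity $\lambda\nu$ restricted to walks that visit $v$ and avoid $A$. These sets of walks are disjoint for different steps, and each is determined by earlier steps. This proves the coupling.

For the cost, rank the nodes by the order in which they are processed, and fix a walk with $J$ jumps. Number its visits $0,\dots,J$. Consider two visits to processed nodes that are at most $i$ positions apart.

- If the earlier visit has smaller or equal rank, the candidate marked at the later one is discarded within $i$ rounds.
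- Otherwise, the candidate marked at the earlier one is discarded within $i$ rounds.

So at most $1+J/(i+1)$ marks survive $i$ rounds, and none needs more than $J$ rounds. The total over all marks is $O(J\log(J+1))$, whatever the ranking.

The conditional expected costs of the steps therefore sum to $O(\lambda\int J\log(J+1)\,d\nu)$ on every execution. We have $\int J\,d\nu=Lc_V$, and $J$ is dominated by a Poisson variable with mean $U^{O(1)}$. The expected cost is thus $O(\lambda Lc_V\Lambda+1)$. ∎

Each jump on the plain overlay needs at most one query. Step 1 needs at most $\lceil b\rceil\lesssim MT/K$ queries.

### B. Theoretical Analysis

**Theorem 3 [Main Theorem].** Let $G$ be $(\phi,k)$-connected with exponent $\beta$, and let $1\le N\le m$. Given $\beta,\phi,k,N$ and $U$, Soup-Sampler outputs

- $N$ nodes whose joint law is within distance $O(U^{-5})$ of $\pi^{\otimes N}$, and
- an estimate of $m$ that w.h.p. has relative error at most $1/(2\sqrt N)$.

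It makes $\tilde O(Q(N))$ queries in expectation, where
$$Q(N)=\frac m{\phi^2}\left[\Big(\frac\phi k\Big)^{\frac{4\beta-2}{4\beta-1}}+\Big(\frac Nm\Big)^{1-\frac1{2\beta}}\right].$$
For $\beta=1$, this is
$$Q(N)=\frac{m}{(\phi^2k)^{2/3}}+\frac{\sqrt{mN}}{\phi^2}.$$

*Proof.* Use the plain overlay. For a guess $\hat m$, put $K(\hat m)=\max\{1,\min\{K_{\max},\hat m/N\}\}$.

If $\hat m\le2m$, then (1) holds. By Theorem 2 and Lemma 4, Explore w.h.p. finds the whole soup. The number of walks in the soup is Poisson with mean $2\lambda m\ge C\Lambda N$. Dividing this number by $2\lambda$ gives the required estimate.

Soup-Sampler tries $\hat m=1,2,4,\dots$. For each guess it makes $O(\Lambda)$ independent runs. It aborts a run that exceeds twice the expected cost bound for a graph with $\hat m$ edges, and it takes the estimate from the first run that finishes.

W.h.p. no run with $\hat m\le2m$ finishes with a wrong estimate. At the first guess $\hat m\ge m$, each run finishes with probability at least $1/2$, so w.h.p. one does. The budgets $\tilde O(\hat mT/K)$ increase with $\hat m$ and are $\tilde O(Q(N))$ up to this guess. The exceptional events add $O(1)$ to the expected cost, since no execution makes more than $n$ distinct queries.

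Finally, run Explore once more with the estimate as $\hat m$ and with no budget. Given their number, the starting points of the soup are independent with law $\pi$. W.h.p. there are at least $N$ of them and all are found. Output the first $N$. ∎

For constant $\phi$ and $\beta=1$, the conductance is $\Omega(\min\{1,k/m\})$. A lazy random walk then samples in $\tilde O(1+(m/k)^2)$ steps [17]. Combining this with Theorems 1 and 3 gives the exact exponents.

**Corollary 1.** Let $\beta=1$, let $\phi\le\phi_0$ be constant, and let $1\le k\le m$. On $(\phi,k)$-connected graphs with $\Theta(m)$ edges, the query complexity of drawing one sample from $\pi$ with constant bias at most $1/3$ is
$$\tilde\Theta\big(\min\{m/k^{2/3},\,(m/k)^2\}\big).$$
The query complexity of estimating the number of edges within a factor $3/2$ is $\tilde\Theta(m/k^{2/3}+\sqrt m)$.

> **Running Example.** For $k=\sqrt m$, even the fastest reversible chain has relaxation time of order at least $m$. Soup-Sampler uses $\tilde O(m^{2/3})$ queries, and for this price it returns $m^{1/3}$ samples.

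The explored set also gives an overlay in the sense of [1]. Contract the final set $A$ to one node $a$, keeping all edges and loops. All neighbor lists in $A$ are known, so we can walk on the contracted graph. To report a sample at $a$, choose a node of $A$ in proportion to its degree.

**Corollary 2 [Rewiring].** Under (1), Explore makes $\tilde O(mT/K)$ queries in expectation, and w.h.p. the contracted graph has mixing time $O(T)$. For $\beta=1$ and constant $\phi$, the cost is $\tilde O(m/T)$.

*Proof.* W.h.p. $A\supseteq F$. By (4), the hitting time $H_a$ of $a$ then has mean $O(T)$ from every node. We use the identity
$$\int_0^\infty\Big(\frac{P_t(a,a)}{\pi(a)}-1\Big)dt=\mathbb E_\pi H_a$$
from [16, Ch. 2]. By reversibility, the integrand is nonincreasing and equals the $\chi^2$-distance from stationarity at time $t/2$ of the walk from $a$. So the walk from $a$ mixes in time $O(T)$. Every other walk reaches $a$ in expected time $O(T)$. ∎

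**Aggregate estimation.** Keep each starting point $v$ with probability $1/d_v$. Each node is then kept $\mathrm{Poisson}(\lambda)$ times, so the kept points are uniform samples. When $n$ is known, their number shows whether much of the soup is missing.

**Corollary 3 [Certified Estimates].** Let $n$ be given, and let $n^{-1/2}\le\epsilon<1$. Without knowing $\phi$ or $k$, one can w.h.p. estimate the average of an attribute $f:V\to[0,1]$ within $3\epsilon$ on every connected graph. The expected cost is $\tilde O(Q(m/\epsilon^2n))$ for the best pair $(\phi,k)$ that the graph satisfies.

*Proof.* Double a query budget repeatedly, crawling everything once it reaches $n$. For each budget, run Explore $O(\Lambda)$ times for all powers of two $K\le\epsilon^2n$ and $1/\phi\le2U$. Stop when a run has kept at least $(1-\epsilon)\lambda n$ points. Output the sum of $f$ over these points, divided by $\lambda n$.

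In every run, $\lambda n\ge C\Lambda/\epsilon^2$. So w.h.p., in every underlying soup, both the number of kept points and their sum of $f$ are within $\epsilon\lambda n$ of their means. A run that stops has then missed at most $2\epsilon\lambda n$ kept points, and its error is at most $3\epsilon$.

For the cost, round a valid $\phi$ and $K=\min\{K_{\max},\epsilon^2n\}$ down to powers of two. Once the budget is twice the expected cost of these parameters, Theorem 2 shows that some run stops w.h.p. ∎

### C. Extension: Removing Edges in Dense Networks

In dense networks, a bound in terms of $m$ may exceed $n$. The rule of [1] removes an edge when its endpoints share many neighbors. We remove it when they are adjacent to the same component of a random induced subgraph.

**Theorem 4 [Edge Removal].** Suppose that any two disjoint sets $X,Y$ are joined by at least $\min\{\phi|X|,\phi|Y|,k\}$ vertex-disjoint paths. Given $n,\phi,k$ and $N\le n$, one can output $N$ nodes within distance $O(U^{-5})$ of independent uniform samples. The expected number of queries is
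$$\tilde O\Big(\frac{n}{(\phi^2k)^{1/3}}+\frac{n^{3/4}N^{1/4}}{\phi}\Big),$$
whatever the degrees.

*Proof.* Mark each node independently with probability $p$, deciding when it is first seen. Let $R$ be the marked set. For each component $I$ of $G[R]$, let $\bar I$ consist of $I$ and its neighbors.

Remove every edge whose endpoints both lie in some $\bar I$, and give the remaining edges weight 1. For each $I$, add weight $1/|\bar I|$ between every two nodes of $\bar I$. Put $\mu\equiv1$.

The weights at $v$ can be computed by querying $v$ and the components that contain or neighbor it. Over the whole execution, the queries to these components cost at most $pn$ in expectation.

*Property (P) holds with $\beta=1$.* Take $r\ge\kappa$ vertex-disjoint paths from $X$ to $Y$ with interiors in $Z$. As in Lemma 1, the sum of $(f(u)-f(v))^2$ over their edges is at least $r^2/(r+|Z|)$. Each node lies on at most two of these edges. So the edges inside $\bar I$ contribute at most
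$$4\sum_{v\in\bar I}(f(v)-\bar f)^2=\frac4{|\bar I|}\sum_{\{u,v\}\subseteq\bar I}(f(u)-f(v))^2,$$
where $\bar f$ is the mean of $f$ on $\bar I$. The sum over the paths is therefore at most $4\mathcal E(f)$.

*The overlay is light.* An edge $uv$ remains only if no component of $G[R\setminus\{u,v\}]$ is adjacent to both endpoints. This event is independent of the marks of $u$ and $v$. If it occurs and both are marked, then $uv$ is a bridge of $G[R]$. There are at most $|R|$ bridges, so at most $pn/p^2=n/p$ edges remain in expectation.

Similarly, let $\gamma_v$ count the components of $G[R\setminus\{v\}]$ adjacent to $v$. It is independent of the mark of $v$. If $v$ is marked, $\gamma_v$ is at most the degree of $v$ in a spanning forest of $G[R]$. Thus $p\sum_v\mathbb E\gamma_v\le2pn$. Since $v$ lies in at most $1+\gamma_v$ sets $\bar I$, we get $\mathbb E c_V\le3n+2n/p$.

Run Explore with $K=\min\{K_{\max},n/N\}$. By Theorem 2 and Lemma 4, it yields the samples at expected cost $pn+\tilde O(nT/(pK))$. Take $p=\min\{1,\sqrt{T/K}\}$. ∎

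## V. Related Work

**Sampling and size estimation.** The closest results are [2]–[5], discussed above and in the Appendix. The lower bound of [3] uses small sets of low conductance, which Definition 1 excludes when $\phi$ is constant. On our class, the bound of [4] for size estimation is $O(m^2/k^{3/2})$, compared with our $\tilde O(m/k^{2/3}+\sqrt m)$. Using a known size to decide when to stop also appears in [4]. Ben-Eliezer et al. [12] avoid paying the mixing time per sample in networks with a core and small peripheral components. Avrachenkov et al. [13] run walks from a contracted super-node.

**Faster chains.** The fastest mixing chain [6] is governed by vertex conductance [7]. Our running example shows that it does not determine the query cost.

**Soups of walks.** Random interlacements are due to Sznitman [9]. Their finitary version, and the description of its clusters by first visits, are due to Bowen [8, Sec. 4]. Lemma 4 adds a query-efficient implementation. Short stationary walks were used to test connectivity in [10], where arbitrary nodes are accessible. Merging classes in batches is a standard device, used for example in [11], [15]. The level-set argument in Lemma 2 is related to [19], and the bridge count in Theorem 4 is in the spirit of [14].

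## VI. Conclusions

In networks whose small sets expand, sampling need not wait for a walk to mix. With $k$ cross-cutting edges, exploring a connected soup of short walks saves a factor of about $k^{2/3}$ over a complete crawl. Up to logarithmic factors, the better of this method and a plain random walk is optimal for drawing one sample.

Our bounds match for $\beta=1$ and constant $\phi$. We do not claim optimality for smaller $\beta$, for the dependence on $\phi$, or for Theorem 4. Whether polynomial savings are possible for $\beta\le1/2$ remains open. We have not optimized the logarithmic factors or evaluated the sampler experimentally.

## Appendix: Proof of Theorem 1

A crawler can create many collisions by searching one area intensively, so we cannot assume that it sees a tree. We show instead that, at a typical layer, its excursions to the two sides can be reflected without its noticing. This forces every path it discovers to move diffusively.

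### A. The Hard Networks

Here $\Lambda=\ln m$, and $C$ denotes a large constant. Put
$$d=\lceil C\Lambda\rceil,\qquad w=\lceil\max\{4k/d,\Lambda^9\}\rceil,\qquad \ell=\lfloor m/dw\rfloor,\qquad p=d/w .$$
Take $\ell$ layers of $w$ nodes. Join each pair of nodes in consecutive layers independently with probability $p$. The seed is in the first layer.

Within two consecutive layers, a set $S$ of at most $w$ nodes has at least $w|S|/2$ potential edges to its complement. By Chernoff and union bounds, the following hold with probability $1-o(1)$.

- Every node has $(1\pm0.1)d$ neighbors in each adjacent layer.
- Within every two consecutive layers, each set $S$ has at least $\frac d4\min\{|S|,2w-|S|\}$ edges to its complement.

Now take any $S\subseteq V$, with $s_i$ nodes in layer $i$. If always $s_i+s_{i+1}\le w$, its cut has $\Omega(\mathrm{vol}(S))$ edges. If always $s_i+s_{i+1}>w$, its cut has $\Omega(\mathrm{vol}(V\setminus S))$ edges. Otherwise, up to reversal, $s_i+s_{i+1}\le w<s_{i+1}+s_{i+2}$ for some $i$. These three layers contribute at least
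$$\tfrac d4(2w+s_i-s_{i+2})\ge dw/4\ge k$$
edges. The graph is thus $(\phi_0,k)$-connected for a constant $\phi_0$.

We expose the graph during the crawl. At the first query of $v$, toss a fresh $p$-coin for every node in the adjacent layers. Coins for previously queried nodes are ignored, and every other head creates an edge. Newly seen nodes become children of $v$ in the *discovery tree*. They are named consecutively in random order, which is equivalent to using random identifiers.

### B. Crossing One Window

Let $H=\lceil C\Lambda^4\rceil$. Let $r$ be the largest power of two with $r^3\le w/\Lambda^9$ and $Hr\le\ell/1000$. If there is no such $r$, then $m/k$ is polylogarithmic and the first bound is trivial. Put $s=Hr$ and $q=r^2$.

Fix a *window* of $8s+1$ layers to the right of the seed. Write $x(v)$ for the layer of $v$, so that the window is $|x|\le4s$. A node is *active* if it or one of its ancestors has $x=0$. Let $\tau$ be the first query that discovers an active node with $|x|=s$. The window is *cheap* if $\tau$ exists and, just after it, at most $q$ known nodes lie in the window.

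**Lemma 5.** For every algorithm, the window is cheap with probability $o(1)$.

*Proof.*

**Step 1: Ideal processes.** Let $\Theta$ be either a single layer $\{j\}$ or a progression $\theta+r\mathbb Z$. A *gate* is an active node with $x\in\Theta$. The *owner* of any other node is its nearest gate ancestor, if it has one. Two nodes are *separated* if one is a gate or their owners differ. A *$\Theta$-accident* occurs when a query of $v$ tosses a head for a known node separated from $v$.

In the *ideal process* for $\Theta$, each gate has a private two-way infinite copy of the chain. The gate and the nodes it owns toss their coins in this copy. Ownerless nodes use the original chain. A newly created gate is taken out of the copy in which it was found, leaving its place unoccupied. We stop this process after at most $n$ queries. Using the same coins, the real and ideal processes agree until the first $\Theta$-accident.

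Each private copy is symmetric about its gate. We may therefore generate the ideal process in private coordinates, and then orient each copy by an independent fair sign. Call everything except these signs the *shape*. The algorithm's view is part of the shape.

**Step 2: Accidents are rare at a typical layer.** Let $\Theta=\{j\}$ with $|j|\le s$. Call a query *safe* if, just before it, at most $q$ known nodes lie in the window and all owned nodes have $|x-j|\le2s$. Safe queries form an initial segment determined by the shape. If the window is cheap, all queries through $\tau$ are safe.

Let $A(t)$ count the separated pairs $(v,u)$ such that $v$ is queried at or before time $t$, the node $u$ is known before that query, and
$$\big|\,|x(v)-j|-|x(u)-j|\,\big|=1 .$$
Every accident is a head for such a pair. Moreover, $A(t)$ is determined before the coins of query $t$ are tossed.

Put $D=\Lambda^2r^3$, and let $t^*$ be the first safe query with $A(t^*)>D$, or $\infty$ if there is none. The probability of an accident in a safe query before $t^*$ is at most $pD$.

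Call a pair *mirrored* if $|x(u)+x(v)-2j|=1$. In the ideal process, given the shape, each counted pair is mirrored with probability at least $1/2$. This is because either one of its nodes is a gate, or the two lie on independent sides of $j$. So if $t^*<\infty$, then with conditional probability at least $1/3$, at least $D/4$ counted pairs are mirrored.

All counted pairs are among the first $q$ nodes discovered in the window. Let $Z_j$ be the number of ordered mirrored pairs among these first $q$ nodes in the *real* process. The coupling and Markov's inequality give
$$\Pr[t^*<\infty\text{ in the ideal process}]\le3\big(pD+4\,\mathbb EZ_j/D\big).$$
Hence
$$\Pr[\{j\}\text{-accident in a safe query}]\le4pD+12\,\mathbb EZ_j/D. \tag{5}$$
A pair is mirrored for at most two values of $j$, so $\sum_jZ_j\le2q^2$.

Choose $\theta\in\{0,\dots,r-1\}$ uniformly and independently of the crawl. The *test layers* are the layers in $[-s,s]$ of the form $a$ or $a+2^i$, where $a\in\theta+r\mathbb Z$ and $1\le2^i<r$. There are $O(H\Lambda)$ of them, and each layer is a test layer with probability $O(\Lambda/r)$. By (5), the probability that some test layer has an accident in a safe query is
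$$O\Big(H\Lambda pD+\frac{\Lambda q^2}{rD}\Big)=O(1/\Lambda).$$

Two nodes separated for the progression are also separated for one of its single layers. Otherwise neither is a gate and the owner of each is an ancestor of the other, so their owners coincide. Thus, outside an event of probability $o(1)$, a cheap execution agrees through $\tau$ with the ideal processes for the progression and for every test layer.

**Step 3: Discovered paths diffuse.** Each ideal process has polynomially many nodes. Given the shape, the signs along a tree path are independent. Hoeffding's inequality and a union bound over the nodes show that, with probability $1-o(1)$, the following hold for every tree path from the seed.

(a) For the progression, successive gates differ in layer by $0$ or $\pm r$. If $t$ of these differences are nonzero, their sum has absolute value $O(r\sqrt{t\Lambda})$. The implied constant is absolute.

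(b) For a test layer $j=a+2^i$, list the excursions of the active part of the path from $j$ that reach distance $2^i$. Include an unfinished last excursion if it qualifies. Call each one negative or positive according to its side. Suppose there are $t\ge C_0\Lambda^3$ of them, where $C_0$ is a large absolute constant. Then at least $(1-1/\Lambda)t/2$ are negative. At most $(1+1/\Lambda)t/4$ are negative and immediately followed in the list by a positive one.

Suppose the window is cheap and none of the exceptional events occurs. Consider the active part of the path to the node with $|x|=s$ found at $\tau$. Its first and last gates are at least $(H-2)r$ layers apart. By (a), it makes $\Omega(H^2/\Lambda)$ nonzero gate-to-gate moves. These cross at most $2H$ intervals $[a,a+r]\subseteq[-s,s]$. Some such interval is therefore crossed upward $\Omega(H/\Lambda)$ times, which is at least $C_0\Lambda^3$ for large $C$.

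Fix this $a$, and let $u_i$ be the number of upcrossings of $[a,a+2^i]$ by the active part of the path. In the list for $j=a+2^i$:

- The number of excursions is at least $u_{i+1}$.
- Every upcrossing of $[a,a+2^{i+1}]$, except possibly the first, uses a negative excursion followed by a positive one.
- Every negative excursion, except possibly the last, ends with an upcrossing of $[a,a+2^i]$.

So whenever $u_{i+1}\ge C_0\Lambda^3$, statement (b) gives
$$u_i\ge2(1-3/\Lambda)\,u_{i+1}.$$
Iterating over the $\log_2r\le\Lambda$ scales gives $u_0=\Omega(r\Lambda^3)$. Hence layer $a$ contains $\Omega(r\Lambda^3)$ of the first $q$ nodes discovered in the window.

On the other hand, the expected number of these $q$ nodes lying in the layers $\theta+r\mathbb Z$ is at most $q/r=r$. By Markov's inequality, the event just described has probability $O(\Lambda^{-3})$. ∎

### C. Completing the Proof

The first tenth of the chain contains $\Omega(\ell/s)$ disjoint windows. By Lemma 5 and Markov's inequality, at most half of them are cheap, with probability $1-o(1)$.

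Suppose the crawler discovers a node beyond the first tenth. Then $\tau$ exists in every one of these windows, so the crawler knows $\Omega(q\ell/s)=\Omega(r\ell/H)$ nodes. Each query reveals $O(\Lambda)$ nodes, so the number of queries is
$$\tilde\Omega(r\ell)=\tilde\Omega\big(\min\{\ell w^{1/3},\ell^2\}\big)=\tilde\Omega\big(\min\{m/k^{2/3},(m/k)^2\}\big).$$
The first tenth has mass at most $0.15$ under both $\pi$ and the uniform law. A sampler with bias at most $1/3$ must therefore leave it with probability at least $1/2$. This proves part 1.

For part 2, compare chains with $\ell$ and $4ell$ layers, the second four times as long as the first. The crawler's views agree while it stays in the first tenth of the shorter chain. A correct estimator must therefore leave that part with constant probability, which gives the same lower bound. This suffices when $k\le m^{3/4}$.

For larger $k$ we use the birthday argument, as in [5]. Compare two-layer graphs with $w'=\lfloor m/d\rfloor$ and $4w'$ nodes per layer, each with expected degree $d$. With probability $1-o(1)$, both are $(\phi_0,k)$-connected for every $k$. In $t$ queries, a head falls on a known node with probability $O(t^2d^2/w')$. In each query, the number of heads is within distance $O(d^2/w')$ of $\mathrm{Poisson}(d)$ in both graphs. Distinguishing them therefore requires $t=\tilde\Omega(\sqrt m)$. ∎
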